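# On the LASSO and Its Support

Claude

*Autonomous unpublished manuscript*

**Abstract**

Osborne, Presnell and Turlach showed that a regular solution of the $l^1$-constrained least squares problem has no more non-zero coefficients than there are observations, provided that the constraint excludes every ordinary least squares estimate. We prove this theorem in one paragraph, from the fact that a homogeneous linear system with more unknowns than equations has a non-trivial solution. The proof needs no preliminary lemma, multiplier or convexity, and it does not need to know that the constraint is active. The device is to move the fitted values along the residual vector instead of holding them fixed. For completeness we also prove their strong duality theorem, under the same proviso, by a standard first-order argument.

KEY WORDS AND PHRASES. Constrained Regression, Dual Problem, Regular Solution, Sparsity, Variable Selection.

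## 1 Introduction

Suppose that a response vector $\mathbf y\in\mathbb R^n$ is to be regressed on the columns $\mathbf x_1,\dots,\mathbf x_m$ of an $n\times m$ matrix $\mathbf X$. For a bound $t>0$, a LASSO estimate (Tibshirani, 1996) is any solution of

$$\underset{\beta}{\text{minimise}}\qquad f(\beta)=\tfrac12\|\mathbf y-\mathbf X\beta\|_2^2 \tag{1.1a}$$

$$\text{subject to}\qquad \|\beta\|_1\le t. \tag{1.1b}$$

Write $t_0$ for the smallest $l^1$-norm of an unconstrained minimiser of $f$. For $t<t_0$, Osborne *et al.* (1999, Theorem 3.5) showed that every *regular* solution has at most $n$ non-zero entries, however large $m$ may be. Regularity, defined in Section 2, holds for at least one solution and hence for any unique solution. Their proof relies on a preliminary result that all solutions have norm $t$, and on a lemma about a matrix of sign vectors and its associated cones.

Shorter arguments have since been given for closely related statements, such as the existence of a solution with at most $n$ non-zero entries. Rosset *et al.* (2004), Tibshirani (2013, Lemma 14), Foucart (2022, Section 3) and Yang and Hastie (2024, Corollaries 3.11 and 3.12) all perturb a solution along a null vector of the active columns. Foucart and Rauhut (2013, Theorem 3.1) do the same for basis pursuit, and Boyer *et al.* (2019) obtain a far more general result from the facial structure of convex sets.

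A null vector leaves the fit unchanged but might alter the norm. To reach the theorem on regular solutions in this way, one must first rule that out, either through the optimality conditions or by showing that no solution lies inside the $l^1$-ball.

In this paper we dispense with that step by holding the norm fixed and allowing the fit to move along the residual. Fixing the norm adds one equation, and the length of the move adds one unknown, so the count still gives $n$. The sign-preserving perturbation is borrowed from the works just cited, and the underlying geometry is classical (Remark 2.4). Our contribution is the reduction of the whole proof to the single system (2.1), which we have not seen used for this purpose.

Section 2 contains the proof and compares it with earlier ones. Section 3, which is independent of it, treats strong duality. Section 4 illustrates the argument and the role of the hypotheses.

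## 2 The size of the support

### 2.1 Regular solutions

We assume that $0<t<t_0$ except where stated otherwise, and place no restriction on $m$ or on the rank of $\mathbf X$. Let $\beta^*$ be a solution of (1.1), with residual $\mathbf r=\mathbf y-\mathbf X\beta^*$, support $\sigma=\{j:\beta_j^*\ne0\}$ and signs $\theta_j=\operatorname{sign}(\beta^*_j)$, $j\in\sigma$. Since $\|\beta^*\|_1<t_0$, the vector $\beta^*$ is not an unconstrained minimiser of $f$. In particular, $\mathbf r\neq\mathbf 0$.

Let $\mathbf E$ be the matrix whose rows are all the vectors in $\{-1,1\}^m$ that agree with $\theta$ on $\sigma$, and write $\mathcal N(\cdot)$ for a null space. The following definition is that of Osborne *et al.* (1999).

**Definition 2.1.** The solution $\beta^*$ is *regular* if $\mathcal N(\mathbf E)\cap\mathcal N(\mathbf X)=\{\mathbf 0\}$.

### 2.2 The bound

**Theorem 2.2.** *If $0<t<t_0$, then every regular solution $\beta^*$ of (1.1) has at most $n$ non-zero entries.*

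*Proof.* Suppose that $|\sigma|>n$. The system

$$\sum_{j\in\sigma}\eta_j\mathbf x_j=\alpha\,\mathbf r,\qquad \sum_{j\in\sigma}\theta_j\eta_j=0 \tag{2.1}$$

has $n+1$ homogeneous equations in the $|\sigma|+1$ unknowns $\eta_j$ and $\alpha$, so it has a non-trivial solution. Put $\eta_j=0$ for $j\notin\sigma$. Then $\mathbf X\eta=\alpha\mathbf r$ and $\mathbf E\eta=\mathbf 0$, so regularity forces $\alpha\neq0$. Rescale $(\eta,\alpha)$ so that $0<\alpha<1$ and $|\eta_j|\le|\beta_j^*|$ for all $j$. Then

$$\|\beta^*+\eta\|_1=\sum_{j\in\sigma}\theta_j(\beta_j^*+\eta_j)=\|\beta^*\|_1\le t,\qquad \mathbf y-\mathbf X(\beta^*+\eta)=(1-\alpha)\,\mathbf r .$$

Thus $\beta^*+\eta$ is feasible and has a shorter residual than $\beta^*$, a contradiction. □

The proof is now complete, and the remarks below play no part in it.

**Remark 2.3: Comparison with earlier proofs.** The shortest earlier route known to us is the null-vector argument. Adapted to regular solutions, it has three steps.

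1. Every solution has norm $t$. Otherwise some solution would be a local minimiser of $f$ on $\mathbb R^m$, hence by convexity a global one, contrary to $t<t_0$.
2. If $|\sigma|>n$, then $\mathbf X\eta=\mathbf 0$ for some $\eta\ne\mathbf 0$ supported on $\sigma$.
3. For small $\varepsilon>0$, the vectors $\beta^*\pm\varepsilon\eta$ have the same fit as $\beta^*$ and norms $t\pm\varepsilon\sum_{j\in\sigma}\theta_j\eta_j$. Step 1, applied to the one of smaller norm, shows that the sum vanishes. This contradicts regularity.

Our proof retains one count and one perturbation and eliminates step 1, which is a separate optimisation argument about all solutions. In return for that step, the null-vector argument also shows that the active columns are linearly independent, which is more than the theorem asserts.

The original proof ends by adding the dimensions of three subspaces that have been shown to intersect trivially in pairs. That alone does not bound the sum, as three lines in a plane show. Steps 1–3 supply the missing independence, whereas (2.1) avoids the issue.

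**Remark 2.4: Geometry.** Regularity amounts to affine independence of the points $\theta_j\mathbf x_j$, $j\in\sigma$. If there were $n+1$ of them, the fit would be interior to a solid simplex of attainable fits and could be moved towards $\mathbf y$. This is the familiar reason why the bound $n+1$ in Carathéodory's theorem drops to $n$ at boundary points. The same picture underlies the nearest-point algorithm of Wolfe (1976) and the face count of Boyer *et al.* (2019). System (2.1) carries out the move directly, without constructing the simplex.

**Remark 2.5: Regular solutions exist.** This standard fact turns Theorem 2.2 into an existence statement. Solutions exist by compactness, so choose one, $\beta^*$, with $|\sigma|$ minimal. Suppose that $\mathbf 0\ne\eta\in\mathcal N(\mathbf E)\cap\mathcal N(\mathbf X)$. For $j\notin\sigma$, subtracting two rows of $\mathbf E$ that differ only in position $j$ gives $\eta_j=0$. Hence $\sum_{j\in\sigma}\theta_j\eta_j=0$. Take $\rho$ of least absolute value such that $\beta_j^*+\rho\eta_j=0$ for some $j\in\sigma$. Then $\beta^*+\rho\eta$ has the same fit and norm as $\beta^*$ and a smaller support, which is impossible. So $\beta^*$ is regular.

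**Remark 2.6: Other losses and non-regular solutions.** The proof uses only that a slight shrinkage of a non-zero residual lowers the loss. For $0<t<t_0$ it therefore applies unchanged to constrained *local* minimisers, satisfying the condition of Definition 2.1, of losses such as $\sum_i\log(1+r_i^2)$ or $\sum_i|r_i|^p$ with $p>0$.

Without regularity, the same perturbation shows that every solution of (2.1) has $\alpha=0$. These solutions form a space of dimension at least $|\sigma|-n$, so every solution of (1.1) satisfies

$$|\sigma|\le n+\dim\{\mathcal N(\mathbf E)\cap\mathcal N(\mathbf X)\}.$$

## 3 Strong duality

The other principal result of Osborne *et al.* (1999, Theorem 2.5) concerns the Lagrangian and the dual function,

$$\mathcal L(\beta,\lambda)=f(\beta)+\lambda(\|\beta\|_1-t),\qquad \mathcal L_*(\lambda)=\inf_\beta\mathcal L(\beta,\lambda),\qquad\lambda\ge0 .$$

With $\mathbf r(\beta)=\mathbf y-\mathbf X\beta$, they express the optimal dual value through either of the functions

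$$\tilde h(\beta)=\tfrac12\|\mathbf y\|_2^2-\tfrac12\|\mathbf X\beta\|_2^2-t\,\frac{\mathbf r(\beta)^T\mathbf X\beta}{\|\beta\|_1},$$

$$\bar h(\beta)=\tfrac12\|\mathbf y\|_2^2-\tfrac12\|\mathbf X\beta\|_2^2-t\,\|\mathbf X^T\mathbf r(\beta)\|_\infty .$$

Their proof appeals to the stability theory of perturbation functions. It is enough, however, to compare $\beta^*$ with one vertex of the $l^1$-ball. This is the step of Frank and Wolfe (1956), whose connexion with duality is discussed by Jaggi (2013), and we claim no novelty for the argument.

**Theorem 3.1 (Strong Duality).** *Let $0<t<t_0$ and let $\beta^*$ be any solution of (1.1), with residual $\mathbf r$. Then $\|\beta^*\|_1=t$, the multiplier $\lambda^*=\mathbf r^T\mathbf X\beta^*/\|\beta^*\|_1$ is positive and maximises $\mathcal L_*$ on $[0,\infty)$, and*

$$\mathcal L_*(\lambda^*)=\mathcal L(\beta^*,\lambda^*)=f(\beta^*)=\tilde h(\beta^*)=\bar h(\beta^*).$$

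*Proof.* For every $\eta\in\mathbb R^m$,

$$f(\beta^*+\eta)=f(\beta^*)-\mathbf r^T\mathbf X\eta+\tfrac12\|\mathbf X\eta\|_2^2. \tag{3.1}$$

Put $\lambda=\|\mathbf X^T\mathbf r\|_\infty$. This is positive, since otherwise (3.1) would make $\beta^*$ an unconstrained minimiser. Choose $\mathbf b$, equal to $\pm t$ times a coordinate vector, with $\mathbf r^T\mathbf X\mathbf b=\lambda t$. The segment from $\beta^*$ to $\mathbf b$ is feasible, so taking $\eta=\varepsilon(\mathbf b-\beta^*)$ in (3.1) and letting $\varepsilon\downarrow0$ gives $\mathbf r^T\mathbf X(\mathbf b-\beta^*)\le0$. Hence

$$\lambda t\le\mathbf r^T\mathbf X\beta^*\le\lambda\|\beta^*\|_1\le\lambda t .$$

Equality holds throughout, so $\|\beta^*\|_1=t$ and $\lambda^*=\lambda$. Now (3.1) with $\eta=\beta-\beta^*$ yields

$$\mathcal L(\beta,\lambda)=f(\beta^*)+\tfrac12\|\mathbf X(\beta-\beta^*)\|_2^2+\left(\lambda\|\beta\|_1-\mathbf r^T\mathbf X\beta\right)\ge f(\beta^*)$$

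for every $\beta$. Consequently, for every $\mu\ge0$,

$$\mathcal L_*(\mu)\le\mathcal L(\beta^*,\mu)=f(\beta^*)\le\mathcal L_*(\lambda).$$

Thus $\lambda$ maximises $\mathcal L_*$, and taking $\mu=\lambda$ gives the first two equalities. Finally, expanding $\|\mathbf y\|_2^2=\|\mathbf r+\mathbf X\beta^*\|_2^2$ shows that

$$f(\beta^*)=\tfrac12\|\mathbf y\|_2^2-\tfrac12\|\mathbf X\beta^*\|_2^2-\lambda t,$$

which is also the value of $\tilde h(\beta^*)$ and of $\bar h(\beta^*)$. □

## 4 Examples

Take $n=1$, $\mathbf X=(1,\,2)$ and $y=3$, so that $t_0=3/2$. With $t=1$, the feasible vector $(\tfrac12,\tfrac12)^T$ has residual $3/2$. For this vector, (2.1) is solved by $\eta=(-\tfrac12,\tfrac12)^T$ and $\alpha=\tfrac13$. The move leads to $(0,1)^T$, which has the same norm and residual $1$, and is in fact the solution. By contrast, a move along the null vector $(-2,1)^T$ leaves the residual unchanged and lowers the norm. A second move is then needed to improve the fit.

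Neither hypothesis of Theorem 2.2 can simply be omitted. For the same data with $t=2>t_0$, the vector $(1,1)^T$ is a regular solution with two non-zero entries. For $\mathbf X=(1,\,1)$, $y=1$ and $t=\tfrac12<t_0=1$, the vector $(\tfrac14,\tfrac14)^T$ is a solution with two non-zero entries, and it is not regular.

The bound is attained for all $m>n$. Let $\mathbf X=(\mathbf I_n,\,\mathbf 0)$ and $\mathbf y=(1,\dots,1)^T$, so that $t_0=n$. For $0<t<n$, the unique solution has its first $n$ entries equal to $t/n$ and the rest equal to zero.
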